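\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cond}{Condition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\op}{o_{\mathbb P}}
\allowdisplaybreaks

\begin{document}

\title{Multiple-Set Canonical Analysis without Smoothing:\\ Nonlinear Population Components from Exact Fits to Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For infinite-dimensional data, the unpenalized sample problem of multiple-set canonical correlation analysis typically admits a perfect fit, whatever the population.
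We show that the least rough perfect fits nevertheless identify the population components above a sharp threshold.
The setting is nonlinear homogeneity analysis of $P$ continuous variables, that is, functional multiple-set canonical correlation analysis of their indicator curves, with roughness measured on the rank scale.
We assume only independent sampling from a joint density with finite mean-square contingency for each pair of variables.
The minimum-norm fits are the Laplacian eigenvectors of the graph that links observations adjacent in some ranking.
We prove that its $k$th nontrivial eigenvalue converges in probability to $2P-\theta-(2P-1)/\theta$, where $\theta=\max\{2\rho_k-1,\sqrt{2P-1}\}$ and $\rho_k$ is the $k$th population canonical value.
Above the threshold this gives consistent estimators, with no tuning parameter, of the canonical values and, when these are simple, of the loading functions of the canonical decomposition.
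At or below it, the corresponding fit is asymptotically uncorrelated with every fixed function of the variables.
For two variables, the maximal correlation is recovered whenever it exceeds $(\sqrt3-1)/2$.
The results extend to every translation-invariant quadratic roughness of fixed span, and a sufficiently large fixed span reaches any given canonical value above one.
\end{abstract}

\noindent Keywords: Functional data analysis; Multiple-set canonical correlation analysis; Homogeneity analysis; Maximal correlation; Rank statistics; Random regular graphs

\section{Introduction}

Multiple-set canonical correlation analysis summarizes the association among several sets of variables by scores that agree as closely as possible across the sets (Carroll, 1968).
The scores of a set range over an infinite-dimensional space in two familiar situations.
In functional multiple-set canonical correlation analysis (FMCCA; Hwang et al., 2012), they are linear functionals of a curve.
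In nonlinear homogeneity analysis (Gifi, 1990), they are arbitrary transformations of a variable.
The second situation is an instance of the first, obtained by coding each variable as an indicator curve.
For two variables, its leading component gives the maximal correlation (R\'enyi, 1959).

Yamamoto and Terada (2026) developed the population theory of unpenalized FMCCA.
They gave conditions under which it is an eigenvalue problem, derived a canonical decomposition, and studied its relation to homogeneity analysis.
They did not treat estimation, and the unpenalized sample problem appears useless for that purpose.
As Leurgans et al.\ (1993) observed for pairs of curves, the sample scores can be made to agree perfectly regardless of the population.
Consistency theorems therefore use a vanishing penalty (Leurgans et al., 1993; Fukumizu et al., 2007), an approximating subspace (Dauxois and Nkiet, 1998), or a smoother that averages a growing number of observations (Breiman and Friedman, 1985).

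Two results suggest that neighboring ranks carry information without any averaging.
Chatterjee (2021) used them to estimate a measure of dependence consistently, although that measure involves no optimization over transformations.
Steinerberger (2020) formed a $4$-regular graph from two orderings and proposed its second eigenvalue as a test of randomness.
Under independence this eigenvalue tends to $2\sqrt3$, by the theorem of Friedman (2008).
To our knowledge, its behavior for samples from a dependent population has not been determined.
Spectral phase transitions are known for high-dimensional linear canonical correlations (Bao et al., 2019; Bykhovskaya and Gorin, 2023) and for sparse graphs with independent edges (Bordenave et al., 2018; Stephan and Massouli\'e, 2022).
Extensions of Friedman's theorem cover independent uniform permutations (Bordenave and Collins, 2019; Chen et al., 2024).
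None of these models describes the rankings of dependent variables.

This paper determines what the unpenalized sample problem reveals about the population in the nonlinear setting.
Since all exact fits have the same criterion value, we order them by their roughness on the rank scale.
We assume a joint density and Condition 1 of Yamamoto and Terada (2026), which here means finite mean-square contingency for each pair.
The density may be unbounded or discontinuous, and there may be infinitely many canonical components.

There are three contributions.
First, we find the limit of the $k$th smallest roughness for every fixed $k$.
Above an explicit threshold, it is a strictly monotone function of the $k$th population canonical value, and the function does not depend on the population.
Inverting it gives a consistent estimator.
The threshold can be brought arbitrarily close to the baseline value one using a number of neighbors that does not grow with the sample size.
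Second, for simple canonical values above the threshold, we find the exact correlation between fitted and population scores and obtain uniformly consistent estimators of the loading functions.
Third, we show that the threshold is sharp for these fits: at or below it, the fitted scores are asymptotically uncorrelated with every fixed function of the variables.

The main difficulty is to exclude spurious fits of small roughness.
For piecewise constant densities we adapt the polynomial method of Chen et al.\ (2024).
Approximating a general density changes a positive fraction of the edges of the graph, which is not a small perturbation in operator norm.
We therefore split a fit into a bounded part, which tolerates such changes, and a part of small support, which Condition 1 allows us to control directly.
The split is similar in spirit to the light and heavy pairs of Friedman et al.\ (1989), but here it must preserve the exact constant.

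Section 2 formulates the population and sample problems.
Section 3 treats the canonical values, Section 4 treats the scores and the canonical decomposition, and Section 5 discusses limitations.
The theorems are proved in the Appendix, and the lemmas and propositions in the Supplementary Materials that follow it.

\section{Formulation of nonlinear multiple-set canonical analysis}

\subsection{Notation and data structure}

Write $[n]=\{1,\dots,n\}$ and fix $P\ge2$.
Let $Z_1,\dots,Z_P$ be real random variables with continuous distribution functions $F_1,\dots,F_P$.
Put $U_p=F_p(Z_p)$ and let $\mu$ be the law of $U=(U_1,\dots,U_P)$.
Sets consisting of vectors or curves are reduced to this case in Example~\ref{ex:curves}.

\begin{Assumption}\label{as:density}
The law $\mu$ has a density $c$ on $[0,1]^P$.
\end{Assumption}

\begin{Cond}\label{cond}
For $p\ne q$, the density $c_{pq}$ of $(U_p,U_q)$ is square integrable.
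\end{Cond}

The quantity $\iint(c_{pq}-1)^2$ is the mean-square contingency of the pair.
The inner product and norm of $L_2(\mu)$ are $\lan\cdot,\cdot\ran$ and $\|\cdot\|$.

We observe $n$ independent copies of $(Z_1,\dots,Z_P)$.
Let $U_i=(U_{i1},\dots,U_{iP})$ be the corresponding copies of $U$, and let $r_{ip}$ be the rank of observation $i$ in variable $p$.
On $\mathbb R^n$ we use $\lan f,f'\ran_n=n^{-1}f^\top f'$ and its norm $\|\cdot\|_n$.
A function $\varphi\in L_2(\mu)$ that appears in a vector expression stands for $(\varphi(U_i))_{i\in[n]}$.
Limits of random quantities are in probability as $n\to\infty$, and $C$ denotes constants that do not depend on $n$.

\subsection{Population formulation}

Code the variables by the mean-square continuous curves
\[
X_p(\tau)=1\{U_p\le\tau\}-\tau,\qquad \tau\in[0,1].
\]
The score $\int\beta X_p$ is the centered transformation of $U_p$ with derivative $-\beta$.
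Let $\Pi_p=\E[\,\cdot\mid U_p]$, an orthogonal projection on $L_2(\mu)$, and put $\G=\sum_p\Pi_p$.
For a centered object score $f$ of unit variance, the homogeneity loss is
\[
\inf_{\beta_1,\dots,\beta_P}\ \sum_{p=1}^P\E\Bigl(f-\int\beta_pX_p\Bigr)^2=P-\lan f,\G f\ran .
\]

\begin{prop}\label{prop:pop}
Under Assumption~\ref{as:density}, Condition~\ref{cond} is equivalent to Condition 1 of Yamamoto and Terada (2026) for the curves $X_p$.
When it holds, $L_2(\mu)$ has an orthonormal basis of eigenfunctions of $\G$.
The eigenvalues above one have finite multiplicity and can accumulate only at one.
Apart from the eigenvalue $P$ of the constant function, they are the numbers $1+\tilde\rho_k$, where the $\tilde\rho_k$ are the positive eigenvalues of the correlation operator $\tilde{\mathcal R}$ of that paper.
\end{prop}

List the eigenvalues of $\G$ above one as $P=\rho_0\ge\rho_1\ge\cdots$, with orthonormal eigenfunctions $f_0=1,f_1,\dots$.
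If the list is finite, continue it with $\rho_k=1$.
We call $\rho_k$ the $k$th canonical value and $f_k$ the $k$th object score.
The optimal transformations are $\Pi_pf_k$.
For $P=2$, the maximal correlation is $\rho_1-1$.

\subsection{Sample formulation}

The sample curves are $1\{r_{ip}\le n\tau\}$, centered over $i$.
Weight functions $\beta_1,\dots,\beta_P\in L_2[0,1]$ give score vectors $\eta_1,\dots,\eta_P\in\mathbb R^n$.
Unpenalized FMCCA maximizes $\|\sum_p\eta_p\|_n^2/\sum_p\|\eta_p\|_n^2$.

\begin{prop}\label{prop:sample}
The maximum is $P$.
It is attained exactly when $\eta_1=\dots=\eta_P=f\neq0$, and every centered $f\ne0$ arises in this way.
Among weight functions that produce $f$, the minimum of $\sum_p\int\beta_p^2$ is
\begin{equation}\label{eq:first}
n\sum_{p=1}^P\ \sum_{i,i':\,r_{i'p}=r_{ip}+1}(f_i-f_{i'})^2 .
\end{equation}
\end{prop}

Up to the factor $n$, \eqref{eq:first} is the Laplacian form of the \emph{rank graph}, the union of the $P$ paths that visit the observations in the order of each variable.
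Thus the successive minimum-norm solutions are the Laplacian eigenvectors of this graph.
We allow other measures of roughness as well, such as squared differences of any fixed order.

\begin{Assumption}\label{as:rough}
The function $a(\omega)=\sum_{j}a_j\cos(j\omega)$, where $a_{-j}=a_j$ and $a_j=0$ for $|j|>m$, is fixed, nonnegative and not identically zero, and $a(0)=0$.
The $n\times n$ matrices $A_n$ are symmetric and nonnegative definite, annihilate constants, and have uniformly bounded entries.
Outside the upper-left and lower-right $m\times m$ corners, $(A_n)_{jl}=a_{j-l}$.
\end{Assumption}

Define the roughness matrix $H$ by
\[
H_{ii'}=\sum_{p=1}^P(A_n)_{r_{ip},\,r_{i'p}} .
\]
Let $0=\hat\nu_0\le\hat\nu_1\le\cdots$ be its eigenvalues and $\hat f_0=1,\hat f_1,\dots$ its eigenvectors, orthonormal for $\lan\cdot,\cdot\ran_n$.
The rank graph corresponds to $a(\omega)=2-2\cos\omega$.

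\section{Recovery of the canonical values}

The limits are expressed through four functions of $t>0$ that depend only on $a$ and $P$:
\begin{equation}\label{eq:functions}
\begin{aligned}
g(t)&=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{a(\omega)+t},&\qquad
v(t)&=-\frac{g'(t)}{g(t)^2}-1,\\
\rho(t)&=\frac1{1-tg(t)},&
x(t)&=\frac{P-1}{g(t)}-Pt .
\end{aligned}
\end{equation}

\begin{prop}\label{prop:calc}
The function $\rho$ has positive derivative and increases from $1$ to $\infty$.
The function $v$ decreases strictly from $\infty$ to $0$, and $x'=(P-1)v-1$.
Hence $x$ has a unique maximizer $t_*$, determined by $(P-1)v(t_*)=1$.
The numbers $\rho_*=\rho(t_*)$ and $\nu_*=x(t_*)$ satisfy $1<\rho_*<P$ and $\nu_*>0$.
The relation
\[
\psi(\rho(t))=x(t),\qquad t\ge t_*,
\]
defines a continuous, strictly decreasing function $\psi$ that maps $[\rho_*,P]$ onto $[0,\nu_*]$.
\end{prop}

We estimate the $k$th canonical value by
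\[
\hat\rho_k=\psi^{-1}\bigl(\min\{\hat\nu_k,\nu_*\}\bigr).
\]

\begin{Theo}\label{th:values}
Suppose that Assumptions~\ref{as:density} and~\ref{as:rough} and Condition~\ref{cond} hold.
Then, for every fixed $k\ge1$,
\[
\hat\nu_k\to\psi\bigl(\max\{\rho_k,\rho_*\}\bigr)
\qquad\text{and}\qquad
\hat\rho_k\to\max\{\rho_k,\rho_*\}.
\]
\end{Theo}

\begin{example}[Minimum-norm FMCCA]\label{ex:first}
Let $a(\omega)=2-2\cos\omega$ and write $t=\theta+\theta^{-1}-2$ with $\theta>1$.
Then $g=1/(\theta-\theta^{-1})$, $\rho=(\theta+1)/2$ and $v=2/(\theta^2-1)$.
Therefore $\rho_*=(1+\sqrt{2P-1})/2$ and
\[
\hat\nu_k\to2P-\theta_k-\frac{2P-1}{\theta_k},\qquad
\theta_k=\max\bigl\{2\rho_k-1,\sqrt{2P-1}\bigr\}.
\]
For $P=2$, put $\hat\lambda=\max\{4-\hat\nu_1,2\sqrt3\}$.
Then
\[
\frac{\hat\lambda-2+\sqrt{\hat\lambda^2-12}}4\ \to\
\max\Bigl\{\sup_{h_1,h_2}\operatorname{Corr}\bigl(h_1(Z_1),h_2(Z_2)\bigr),\ \frac{\sqrt3-1}2\Bigr\}.
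\]
The statistic requires two sorts and one eigenvalue of a sparse matrix.
\end{example}

\begin{example}[A fixed span suffices]\label{ex:span}
Let $h^\top A_nh=(2m)^{-1}\sum_{0<l-j\le m}(h_j-h_l)^2$, so that $a(\omega)=1-m^{-1}\sum_{j=1}^m\cos(j\omega)$.
As $m\to\infty$, $a\to1$ almost everywhere.
For each $t>0$, bounded convergence gives $v(t)\to0$ and $\rho(t)\to1+t$.
Hence $\rho_*\to1$.
Thus, for every $\epsilon>0$, one span $m$, depending only on $\epsilon$ and $P$, gives consistent estimators of all canonical values above $1+\epsilon$ in every population covered by Theorem~\ref{th:values}.
\end{example}

\begin{example}[Vectors and curves]\label{ex:curves}
Let each set be a random element of a Polish space with a nonatomic law, and let $Z_p$ be its image under a fixed injective Borel map into $\mathbb R$.
Chatterjee (2022) used this device for his coefficient.
It leaves the projections $\Pi_p$ unchanged.
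Since no smoothness is assumed, Theorem~\ref{th:values} applies whenever the joint law has a density with respect to the product of its marginals and the pairwise densities are square integrable.

In particular, take jointly Gaussian nonconstant curves whose linear correlation operator is Hilbert--Schmidt and does not have the eigenvalue $-1$.
The joint density exists by the Feldman--H\'ajek theorem.
By Mehler's formula, a pair with linear canonical correlations $\lambda_j$ has $\iint c_{pq}^2=\prod_j(1-\lambda_j^2)^{-1}<\infty$.
If $Q_p$ is the restriction of $\Pi_p$ to linear scores, then $\G$ acts on the $j$th Wiener chaos as $\sum_pQ_p^{\otimes j}\le(\sum_pQ_p)\otimes I$.
So $\rho_1$ is the first canonical value of linear FMCCA for the original curves.
\end{example}

\begin{example}[Condition~\ref{cond} cannot be omitted]
Let $P=2$ and $c=\frac12+\frac12\sum_{j\ge1}2^j1_{I_j\times I_j}$, where $I_j=(2^{-j},2^{1-j}]$.
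The maximal correlation is $1/2$, so the limit in Example~\ref{ex:first} would be $1/2$.
Choose $h=2^{-j}\in[1/n,2/n)$.
The square $[0,h]^2$ has probability at least $1/(2n)$, and the set $\{\min(u_1,u_2)\le h\}$ has probability at most $4/n$.
Hence, with probability bounded away from zero, the same five observations occupy the five lowest ranks of both variables.
Their centered indicator then shows that $\hat\nu_1\le2/5+o(1)$.
\end{example}

\begin{Rem}[Relation to Friedman's theorem]
Closing each path of the rank graph into a cycle gives a $2P$-regular multigraph.
Its Laplacian dominates that of the rank graph, and the test vectors of Lemma~\ref{lem:test} apply to both.
Its eigenvalues therefore have the limits in Example~\ref{ex:first}.
Under Assumption~\ref{as:density} and Condition~\ref{cond}, its second largest adjacency eigenvalue tends to $2\sqrt{2P-1}$ if and only if $2\rho_1-1\le\sqrt{2P-1}$.
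The case of independent variables is due to Friedman (2008).
\end{Rem}

\section{Recovery of the scores and the canonical decomposition}

Define the loading functions and their sample versions by
\[
\ell_{kp}(\tau)=\E[f_kX_p(\tau)],\qquad
\hat\ell_{kp}(\tau)=\frac1n\sum_{i=1}^n\hat f_{ki}\,1\{r_{ip}\le n\tau\}.
\]
The function $\ell_{kp}$ is the primitive of the optimal transformation $\Pi_pf_k$.
When the weight functions $\alpha_k$ of Yamamoto and Terada (2026) exist, $\ell_k=\sqrt{\rho_k}\,\mathcal W\alpha_k$ in their notation.
Their truncated canonical representation is then $X_{(K)}=\sum_{k=1}^Kf_k\ell_k$, with covariance operator $\sum_{k=1}^K\ell_k\otimes\ell_k$.

For $\rho_*\le\rho(t)\le P$, put
\[
\chi(\rho(t))=\frac{1-(P-1)v(t)}{1-(\rho(t)-1)v(t)} .
\]
This function vanishes at $\rho_*$, equals one at $P$, and lies strictly between zero and one in between.
In Example~\ref{ex:first}, it is $\{\theta^2-(2P-1)\}/\{\theta(\theta-1)\}$.

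\begin{Theo}\label{th:scores}
Suppose that Assumptions~\ref{as:density} and~\ref{as:rough} and Condition~\ref{cond} hold, and fix $k\ge1$.
\begin{itemize}
\item[(a)] Let $\rho_k>\rho_*$ and $\rho_{k-1}>\rho_k>\rho_{k+1}$, and choose signs so that $\lan\hat f_k,f_k\ran_n\ge0$.
Then
\[
\lan\hat f_k,\varphi\ran_n\to\sqrt{\chi(\rho_k)}\,\lan f_k,\varphi\ran\qquad\text{for every }\varphi\in L_2(\mu).
\]
\item[(b)] Under the hypotheses of (a), for every $p$,
\[
\sup_{\tau\in[0,1]}\bigl|\chi(\hat\rho_k)^{-1/2}\,\hat\ell_{kp}(\tau)-\ell_{kp}(\tau)\bigr|\to0 .
\]
\item[(c)] If $\rho_k\le\rho_*$, then $\lan\hat f_k,\varphi\ran_n\to0$ for every $\varphi\in L_2(\mu)$.
\end{itemize}
\end{Theo}

\begin{Rem}
In case (a), a fraction $1-\chi(\rho_k)$ of the variance of the fitted scores is noise, even in the limit.
This noise is uncorrelated with every fixed function of the variables, and its size can be read from $\hat\nu_k$.
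Consequently, if the first $K$ components satisfy the hypotheses of (a), the covariance operator of $X_{(K)}$ is estimated consistently from exact fits alone.
\end{Rem}

\section{Concluding Remarks}

In nonlinear multiple-set analysis on the rank scale, the unpenalized sample criterion equals $P$ for every population, but the roughness needed to attain this value does depend on the population.
Given a joint density with finite pairwise mean-square contingency, the smallest roughness values determine all canonical values above $\rho_*$.
For simple values, the corresponding fits also determine the loading functions.

Several questions remain.
We give no rates or limit distributions, and convergence under the coding of Example~\ref{ex:curves} may be slow.
The threshold is a property of the chosen roughness and does not limit other estimators.
Tied observations are excluded, and for $P\ge3$ we do not know whether pairwise densities alone would suffice.
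Finally, the theorems do not cover minimum-norm linear scores of general curves.

\appendix
\section{Proofs of Theorems}

Assumptions~\ref{as:density} and~\ref{as:rough} and Condition~\ref{cond} are in force in this appendix and in the proofs of the lemmas.

\subsection{Proof of Theorem~\ref{th:values}}

Let $\sigma_p$ be the permutation that sends each observation to its successor in variable $p$, and the last to the first.
Permutations act on vectors by $(\sigma f)_i=f_{\sigma^{-1}(i)}$.
Put $a[\sigma]=\sum_ja_j\sigma^j$ and $H^\circ=\sum_pa[\sigma_p]$.
The matrix $H-H^\circ$ has a bounded number of nonzero entries, all bounded.

Let $\mathbb F$ be the free group on $\mathsf s_1,\dots,\mathsf s_P$, and call $p$ the color of $\mathsf s_p^{\pm1}$.
For a reduced word $w$, let $w(\sigma)$ be obtained by substituting $\sigma_p$ for $\mathsf s_p$.
Let $\bar w$ be obtained by substituting $\Pi_p$ for both $\mathsf s_p$ and $\mathsf s_p^{-1}$.

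We compare the sample with a \emph{block model}.
It is specified by a finite set $\X$ and partitions $\mathcal B_1,\dots,\mathcal B_P$ of $\X$.
Its vertices are $\X\times[N]$, where $N\to\infty$.
The permutations $\sigma_1',\dots,\sigma_P'$ are independent, and $\sigma'_p$ is uniform among those that preserve $B\times[N]$ for every $B\in\mathcal B_p$.
The uniform law on $\X$ plays the role of $\mu$, and the $\X$-coordinate of a vertex plays the role of $U_i$.
Let $\Pi_p'$ average over the blocks of $\mathcal B_p$.
Let $\rho_0'\ge\rho_1'\ge\cdots$ be the eigenvalues of $\sum_p\Pi_p'$, continued by zeros, and let $\nu_0'\le\nu_1'\le\cdots$ be those of $H'=\sum_pa[\sigma_p']$.

We use four lemmas, which are proved in Section~\ref{sec:lemmas}.

\begin{Lemm}\label{lem:couple}
\begin{itemize}
\item[(a)] For every $k$ and $\epsilon>0$, there is a block model with $\rho_k'\le\rho_k+\epsilon$ that can be coupled with the sample as follows.
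With $N=\lfloor n/|\X|\rfloor$, its vertices are identified with a subset of $[n]$.
With probability tending to one, $\sigma_p(i)=\sigma_p'(i)$ for all $p$ and all but at most $\epsilon n$ indices $i\in[n]$.
\item[(b)] For every reduced word $w$ and all $\varphi,\tilde\varphi\in L_2(\mu)$, we have $\lan\tilde\varphi,w(\sigma)\varphi\ran_n\to\lan\tilde\varphi,\bar w\varphi\ran$.
The same holds in every block model.
\end{itemize}
\end{Lemm}

\begin{Lemm}\label{lem:test}
Fix $t\ge t_*$, evaluate the functions \eqref{eq:functions} at $t$, and put $\kappa=(P-1)v\le1$.
For each $L\ge1$, there is a random linear map $T_L:L_2(\mu)\to\mathbb R^n$ such that, for fixed $\varphi$ and $\tilde\varphi$,
\begin{gather}
\lan T_L\varphi,\tilde\varphi\ran_n\to\lan\varphi,\tilde\varphi\ran,\label{eq:T1}\\
\lan T_L\varphi,T_L\tilde\varphi\ran_n\to\lan\varphi,\tilde\varphi\ran+v\sum_{l=0}^{L-1}\kappa^l\,\lan\varphi,(P-\G)\tilde\varphi\ran,\label{eq:T2}\\
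\bigl\|g(H-x)T_L\varphi-(\varphi-\rho^{-1}\G\varphi)\bigr\|_n\le C\kappa^{L/2}\|\varphi\|+\op(1),\label{eq:T3}
\end{gather}
where $C$ does not depend on $L$.
The same holds for $H^\circ$, and for $H'$ in every block model.
\end{Lemm}

Apply Lemma~\ref{lem:test} to an eigenspace of $\G$ with eigenvalue $\rho(t)>\rho_*$, and take $L$ large.
For any $\epsilon>0$, we obtain a subspace of the same dimension on which $\|(H-x)f\|_n\le\epsilon\|f\|_n$.
Thus the following holds with probability tending to one, both in the sample and in every block model:
\begin{equation}\label{eq:exist}
\begin{gathered}
\text{a canonical value $\rho>\rho_*$ of multiplicity $j$ yields}\\
\text{at least $j$ eigenvalues within $\epsilon$ of $\psi(\rho)$.}
\end{gathered}
\end{equation}

\begin{Lemm}\label{lem:block}
In every block model and for every fixed $k$, we have $\nu_k'\ge\psi(\max\{\rho_k',\rho_*\})-\op(1)$.
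\end{Lemm}

\begin{Lemm}\label{lem:small}
For every $\eta>0$, there is $\delta>0$ with the following property.
With probability at least $1-\eta-o(1)$, every vector $f$ with at most $\delta n$ nonzero entries satisfies $\lan f,Hf\ran_n\ge(\nu_*-\eta)\|f\|_n^2$.
\end{Lemm}

\noindent\emph{Upper bound.}
Apply Lemma~\ref{lem:test} with $t=t_*$ to a $(k+1)$-dimensional subspace on which $\lan\varphi,(P-\G)\varphi\ran\ge\|\varphi\|^2/2$.
Such a subspace exists by Proposition~\ref{prop:pop}.
Since $\kappa=1$, the limit of $\|T_L\varphi\|_n^2$ is at least $Lv\|\varphi\|^2/2$.
On the other hand, \eqref{eq:T3} bounds $\|(H-\nu_*)T_L\varphi\|_n$ independently of $L$.
Hence, with probability tending to one, $H$ has at least $k+1$ eigenvalues in any given neighborhood of $\nu_*$.
Together with \eqref{eq:exist} and the strict monotonicity of $\psi$, this gives
\[
\hat\nu_k\le\psi(\max\{\rho_k,\rho_*\})+\op(1).
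\]

\noindent\emph{Lower bound.}
Fix $\eta>0$ and take $\delta$ from Lemma~\ref{lem:small}.
Choose an integer $J\ge(k+1)/\eta^2$, and put $\Theta=(k+1)(2Pm+1)^J/\delta$.
Then take the block model of Lemma~\ref{lem:couple}(a) with $\epsilon\le\min\{\eta,\eta/\Theta\}$.
We work on the events of these two lemmas.

Let $\Phi_i=\sum_{j=0}^k\hat f_{ji}^2$, so that $\sum_i\Phi_i=(k+1)n$.
Put $S_0=\{i:\Phi_i>\Theta\}$.
Let $S_{j+1}$ consist of $S_j$ and all $i$ such that $H_{ii'}\ne0$ for some $i'\in S_j$.
Each row of $H$ has at most $2Pm$ nonzero off-diagonal entries, so $|S_J|\le\delta n$.
For some $j<J$, the sum of $\Phi_i$ over $S_{j+1}\setminus S_j$ is at most $\eta^2n$.
Fix this $j$.

A unit vector $f$ in the span of $\hat f_0,\dots,\hat f_k$ satisfies $f_i^2\le\Phi_i$.
Write $f=f^\sharp+f^\flat$, where $f^\sharp$ is supported on $S_j$ and $f^\flat$ on its complement.
Since $Hf^\sharp$ is supported on $S_{j+1}$,
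\[
|\lan f^\flat,Hf^\sharp\ran_n|\le\|H\|\eta\le C\eta .
\]
Lemma~\ref{lem:small} applies to $f^\sharp$.
All entries of $f^\flat$ are at most $\sqrt\Theta$ in absolute value.
Let $h$ be its restriction to the vertices of the block model.
For $1\le l\le m$, the permutations $\sigma_p^l$ and $(\sigma_p')^l$ differ at no more than $m\epsilon n$ indices, so
\[
\bigl|\lan f^\flat,Hf^\flat\ran_n-n^{-1}h^\top H'h\bigr|\le C\Theta\epsilon+o(1)\le C\eta+o(1),
\qquad n^{-1}h^\top h=\|f^\flat\|_n^2+o(1).
\]
Here $C$ depends only on $P$ and the roughness.

The map $f\mapsto h$ is linear on a space of dimension $k+1$.
We may therefore choose the unit vector $f$ so that $h$ is orthogonal to the first $k$ eigenvectors of $H'$.
Then $h^\top H'h\ge\nu_k'h^\top h$, and
\[
\hat\nu_k\ge\lan f,Hf\ran_n\ge\min\{\nu_*-\eta,\nu_k'\}-C\eta-o(1).
\]
By Lemma~\ref{lem:block}, $\nu_k'\ge\psi(\max\{\rho_k+\eta,\rho_*\})-\op(1)$.
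Our events have probability at least $1-\eta-o(1)$, and $\eta$ is arbitrary.
This proves the limit of $\hat\nu_k$.
The limit of $\hat\rho_k$ follows from the continuity of $\psi^{-1}$.\qed

\subsection{Proof of Theorem~\ref{th:scores}}

(a) By Theorem~\ref{th:values}, the eigenvalues of $H$ other than $\hat\nu_k$ stay a fixed distance from $\psi(\rho_k)$, with probability tending to one.
Apply Lemma~\ref{lem:test} with $\rho(t)=\rho_k$, so that $\kappa<1$.
By \eqref{eq:T3}, $T_Lf_k$ is within $C\kappa^{L/2}+\op(1)$ of a multiple of $\hat f_k$.
By \eqref{eq:T2}, as $n\to\infty$ and then $L\to\infty$, its squared norm tends to
\[
1+\frac{v(P-\rho_k)}{1-\kappa}=\frac1{\chi(\rho_k)} .
\]
Taking $\tilde\varphi=f_k$ in \eqref{eq:T1} shows that the multiple is positive.
Hence $\hat f_k-\sqrt{\chi(\rho_k)}\,T_Lf_k$ tends to zero in the same iterated limit, and \eqref{eq:T1} gives the assertion.

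(b) For fixed $\tau$, the indicators $1\{r_{ip}\le n\tau\}$ and $1\{U_{ip}\le\tau\}$ differ at $\op(n)$ indices.
Thus (a) gives $\hat\ell_{kp}(\tau)\to\sqrt{\chi(\rho_k)}\,\ell_{kp}(\tau)$.
By the Cauchy--Schwarz inequality, $|\hat\ell_{kp}(\tau)-\hat\ell_{kp}(\tau')|^2\le|\tau-\tau'|+1/n$, so the convergence is uniform.
Finally, $\chi(\hat\rho_k)\to\chi(\rho_k)>0$.

(c) By Proposition~\ref{prop:pop} and the law of large numbers, it suffices to treat a unit eigenfunction $\varphi$ of $\G$, with eigenvalue $\lambda$, say.
Fix $t>t_*$.
Take the inner product of the vector in \eqref{eq:T3} with $\hat f_k$, use $\hat\nu_k\to\nu_*$ and \eqref{eq:T2}, and let $L\to\infty$.
This gives
\[
\Bigl|1-\frac\lambda{\rho(t)}\Bigr|\,|\lan\hat f_k,\varphi\ran_n|
\le g(t)\{\nu_*-x(t)\}\Bigl(1+\frac{Pv(t)}{1-\kappa}\Bigr)^{1/2}+\op(1).
\]
Since $x$ is concave and $x'(t)=\kappa-1$, we have $\nu_*-x(t)\le(t-t_*)(1-\kappa)$.
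Since $\rho$ has positive derivative, $|\rho(t)-\lambda|\ge(t-t_*)/C$ for $t$ near $t_*$.
Hence $|\lan\hat f_k,\varphi\ran_n|\le C\sqrt{1-\kappa}+\op(1)$, with $C$ independent of $t$ near $t_*$.
As $t\downarrow t_*$, $\kappa\uparrow1$.\qed

\section*{References}
{\small\parindent0pt\parskip3pt

Bao, Z., Hu, J., Pan, G., and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Annals of Statistics}, 47, 612--640.

Bass, H. (1992). The Ihara--Selberg zeta function of a tree lattice. \emph{International Journal of Mathematics}, 3, 717--797.

Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Annals of Mathematics}, 190, 811--875.

Bordenave, C., Lelarge, M., and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Annals of Probability}, 46, 1--71.

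Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{Journal of the American Statistical Association}, 80, 580--598.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Carroll, J. D. (1968). Generalization of canonical correlation analysis to three or more sets of variables. \emph{Proceedings of the 76th Annual Convention of the American Psychological Association}, 3, 227--228.

Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116, 2009--2022.

Chatterjee, S. (2022). A survey of some recent developments in measures of association. arXiv:2211.04702.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A., and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Dauxois, J. and Nkiet, G. M. (1998). Nonlinear canonical analysis and independence tests. \emph{Annals of Statistics}, 26, 1254--1278.

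Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195(910).

Friedman, J., Kahn, J., and Szemer\'edi, E. (1989). On the second eigenvalue in random regular graphs. \emph{Proceedings of the 21st ACM Symposium on Theory of Computing}, 587--598.

Fukumizu, K., Bach, F. R., and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. \emph{Journal of Machine Learning Research}, 8, 361--383.

Gifi, A. (1990). \emph{Nonlinear Multivariate Analysis}. Wiley.

Hwang, H., Jung, K., Takane, Y., and Woodward, T. S. (2012). Functional multiple-set canonical correlation analysis. \emph{Psychometrika}, 77, 48--64.

Leurgans, S. E., Moyeed, R. A., and Silverman, B. W. (1993). Canonical correlation analysis when the data are curves. \emph{Journal of the Royal Statistical Society, Series B}, 55, 725--740.

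Nica, A. (1994). On the number of cycles of given length of a free word in several random permutations. \emph{Random Structures and Algorithms}, 5, 703--730.

R\'enyi, A. (1959). On measures of dependence. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 10, 441--451.

Steinerberger, S. (2020). Using expander graphs to test whether samples are i.i.d. arXiv:2008.01153.

Stephan, L. and Massouli\'e, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. \emph{Mathematical Statistics and Learning}, 5, 201--271.

Woess, W. (2000). \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press.

Yamamoto, M. and Terada, Y. (2026). Functional multiple-set canonical correlation analysis revisited: from finite-dimensional samples to infinite-dimensional populations. arXiv:2608.22170.
\par}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
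\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proofs of Lemmas}\label{sec:lemmas}

Let $y_j=y_j(t)$ be the Fourier coefficients of $1/\{g(t)(a+t)\}$.
They are real, even in $j$, and exponentially decreasing, and $y_0=1$.
Evaluation at $\omega=0$ and Parseval's identity give
\begin{equation}\label{eq:y}
\sum_{j\ne0}y_j=\frac1{\rho(t)-1},\qquad\sum_{j\ne0}y_j^2=v(t).
\end{equation}
The matrices $Y_p=\sum_{j\ne0}y_j\sigma_p^j$ satisfy
\begin{equation}\label{eq:Y}
(I+Y_p)^{-1}=g\,(a[\sigma_p]+t).
\end{equation}
In a block model, $Y_p$ is formed from $\sigma_p'$.
These are the usual resolvent coordinates for free products; see Woess (2000).

\subsection{Proof of Lemma~\ref{lem:couple}}

(a) Divide each axis into $2^r$ equal strips, and let $c_r$ be the average of $c$ over the resulting cells.
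Then $c_r$ has uniform marginals and $\|c-c_r\|_1\to0$.
Approximate the cell probabilities by probabilities $\pi_z$ with a common denominator $n_0$.
Let $\X$ contain $n_0\pi_z$ copies of each cell $z$, and let $\mathcal B_p$ group the elements of $\X$ by their $p$th strip.

The nonzero $\rho_j'$ are the nonzero eigenvalues of the Gram matrix, under $\pi$, of the normalized strip indicators.
This matrix is continuous in $\pi$.
At the true cell probabilities, it is a compression of the operator $\mathcal J^*\mathcal J$ in the proof of Proposition~\ref{prop:pop}.
By the minimax principle, $\rho_k'\le\rho_k+\epsilon$ when $\pi$ is close enough.

Couple each $U_i$ maximally with a point of density $c_r$, independently over $i$, and discard the last $n-Nn_0$ of these points.
By a rule that depends only on the cells of the points, move as few as possible to other cells so that cell $z$ contains exactly $Nn_0\pi_z$ points.
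Give each moved point a new uniform position in its cell.
In total, the number of altered or discarded points is at most
\[
n\Bigl(\|c-c_r\|_1+\sum_z|\pi_z-\mu(z)|\Bigr)+\op(n).
\]
Each alteration changes at most three successors in each variable.

Given the cells, all coordinates are independent and uniform in their strips.
The orders within the strips are therefore independent and uniform.
List the indices of a strip in this order, cut the list before each left-to-right maximum, and close each piece into a cycle.
This is the classical bijection between orders and permutations, and the expected number of cuts is $O(\log n)$.
It produces the permutations $\sigma_p'$.
Choosing $r$ large and then $\pi$ close proves (a).

(b) In a block model, reveal the trajectory of a vertex under $w(\sigma')^{-1}$ one letter at a time.
Since $w$ is reduced, each step uses an unrevealed value of a permutation as long as no vertex has been repeated.
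That value is uniform on the relevant block, apart from boundedly many excluded vertices.
Up to total variation $O(1/N)$, the $\X$-coordinates along the trajectory thus form a Markov chain with transition matrices $\Pi_p'$.
Trajectories from two distinct vertices are independent up to the same error.
The mean of the inner product therefore converges to the stated limit, and its variance tends to zero.

For the sample, $w(\sigma)$ is an isometry and $\|\varphi\|_n\to\|\varphi\|$.
So we may assume that $\varphi$ and $\tilde\varphi$ are dyadic step functions.
Use the coupling in (a), with cells on which both are constant.
It changes the empirical inner product by an arbitrarily small amount.
It remains to compare the limits.
If the letters of $w$ have colors $p_1,\dots,p_l$, then
\[
\lan\tilde\varphi,\bar w\varphi\ran=\int\tilde\varphi(u^0)\varphi(u^l)\prod_{j=0}^lc(u^j),
\]
where $u^j_{p_j}=u^{j-1}_{p_j}$ and all free coordinates are integrated.
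Since the marginals are uniform, replacing $c$ by $c_r$ one factor at a time changes this integral by at most $(l+1)\|\varphi\|_\infty\|\tilde\varphi\|_\infty\|c-c_r\|_1$.
For fixed $r$, the limit in the block model tends to the integral with $c_r$ as $\pi$ tends to the true cell probabilities.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

Put $\xi_p=\varphi-\Pi_p\varphi$, and define
\[
h_p^1=Y_p\xi_p,\qquad h_p^{l+1}=Y_p\sum_{q\ne p}h_q^l,\qquad h_p=\sum_{l=1}^Lh_p^l,\qquad T_L\varphi=\varphi+\sum_ph_p .
\]
Thus $\sum_ph_p^l$ is the absolutely convergent sum of the vectors $y_{j_1}\cdots y_{j_l}\,w(\sigma)\xi_{p_l}$ over the words $w=\mathsf s_{p_1}^{j_1}\cdots\mathsf s_{p_l}^{j_l}$ with nonzero exponents and distinct adjacent colors.

If $w$ ends in color $p$, then $\bar w\xi_p=0$.
Lemma~\ref{lem:couple}(b) therefore gives \eqref{eq:T1}.
Let $w\ne w'$ end in colors $p$ and $q$, respectively.
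The reduced form of $(w')^{-1}w$ either ends in color $p$ or begins in color $q$.
In both cases, $\lan w(\sigma)\xi_p,w'(\sigma)\tilde\xi_q\ran_n\to0$, where $\tilde\xi_q=\tilde\varphi-\Pi_q\tilde\varphi$.
Only equal words contribute to the limit.
By \eqref{eq:y}, those at level $l$ contribute
\[
v^l(P-1)^{l-1}\sum_p\lan\xi_p,\tilde\xi_p\ran=v\kappa^{l-1}\lan\varphi,(P-\G)\tilde\varphi\ran .
\]
This proves \eqref{eq:T2} and shows that $\sum_p\|h_p^{L+1}\|_n^2\le Pv\kappa^L\|\varphi\|^2+\op(1)$.

Next put $e_p=T_L\varphi-\Pi_p\varphi=\xi_p+\sum_qh_q$.
The recursion gives $(I+Y_p)(e_p-h_p)=e_p+h_p^{L+1}$.
By \eqref{eq:Y} and $1-tg=1/\rho$,
\[
g\,a[\sigma_p]e_p=\rho^{-1}e_p-h_p-g\,(a[\sigma_p]+t)h_p^{L+1}.
\]
Lemma~\ref{lem:couple}(b) gives $\|\sigma_p\Pi_p\varphi-\Pi_p\varphi\|_n\to0$.
Since $\sum_ja_j=0$, we may replace $e_p$ by $T_L\varphi$ on the left, at a cost of $\op(1)$.
Summing over $p$ and using $gx=P/\rho-1$ gives \eqref{eq:T3} for $H^\circ$, and likewise for $H'$.

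Finally, square integrability and $\sum_j|y_j|<\infty$ imply that the largest entry of $T_L\varphi$ is $\op(\sqrt n)$.
Hence $\|(H-H^\circ)T_L\varphi\|_n\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:block}}

Steps 2 and 3 follow the method of Chen et al.\ (2024), with the counting of Nica (1994).
In this proof, $n=N|\X|$ and constants may depend on the block model.

\emph{Step 1: the free operator.}
For $h\in\ell^2(\mathbb Z)$ and any $i\in\mathbb Z$, the Cauchy--Schwarz inequality applied to the Fourier transform gives
\begin{equation}\label{eq:root}
\sum_{j,l}a_{j-l}h_jh_l+t\sum_jh_j^2\ \ge\ h_i^2/g(t).
\end{equation}
Let $H_\infty=\sum_pa[\mathsf s_p]$ act on $\ell^2(\mathbb F)$ by left multiplication.
Apply \eqref{eq:root} on each coset $\{\mathsf s_p^jw:j\in\mathbb Z\}$, taking for $i$ its shortest element.
Every element of $\mathbb F$ is the shortest in at least $P-1$ of its $P$ cosets.
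Summing gives $H_\infty+Pt\ge(P-1)/g(t)$, and therefore $H_\infty\ge\nu_*$.

\emph{Step 2: expected traces.}
Let $w\ne1$ be a reduced word of length at most $d$, and let $N\ge d$.
The trace of $w(\sigma')$ counts closed trajectories.
Classify them by their pattern of coincident vertices and the $\X$-coordinates of these vertices.
A feasible pattern is a connected directed graph with colored edges.
Suppose that it has $v_z$ vertices with coordinate $z$, and $e_{pB}$ edges of color $p$ in the block $B\in\mathcal B_p$.
Its expected count is
\begin{equation}\label{eq:pattern}
\prod_{z\in\X}(N)_{v_z}\Big/\prod_{p,B}(N|B|)_{e_{pB}},
\end{equation}
where $(N)_j=N(N-1)\cdots(N-j+1)$.
The trajectory is closed and does not backtrack, so the graph has at least as many edges as vertices.
It follows that
\[
\E\tr w(\sigma')=\frac{Q_w(1/N)}{G(1/N)},\qquad G(u)=\prod_{p,B}\prod_{j=0}^{d-1}\Bigl(1-\frac{ju}{|B|}\Bigr),
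\]
where $Q_w$ is a polynomial of degree at most $Cd$.

In particular, the limit $\phi(w)=\lim_N\E\tr w(\sigma')$ exists.
Only patterns with equally many edges and vertices contribute to it.
If $w$ is cyclically reduced, such a pattern has no vertex of degree one, so it is a single cycle traversed some number $i$ of times.
Summing \eqref{eq:pattern} over the coordinates on the cycle gives
\begin{equation}\label{eq:phi}
\phi(w)=\sum_{(u,i):\ u^i=w,\ i\ge1}\tr\bar u\qquad(w\ne1\text{ cyclically reduced}),
\end{equation}
where $\bar u$ is formed from the matrices $\Pi_p'$.

\emph{Step 3: a bound that is uniform in $N$.}
Let $W=\sum_wW_ww$ be a real combination of reduced words of length at most $d$, with norm at most one in every unitary representation of $\mathbb F$.
The regular representation shows that $|W_1|\le1$.
By Step 2,
\[
N^{-1}\{\E\tr W(\sigma')-nW_1\}=Q(1/N)/G(1/N)\qquad(N\ge d),
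\]
where $Q(0)=0$ and $Q$ has degree at most $D=Cd$.
The left side is at most $2|\X|$ in absolute value, and hence so is $Q(1/N)$.

Put $N_0=2D^2$ and $I_0=[0,1/N_0]$.
Taking $C$ to be a large integer ensures that $G\ge1/2$ on $I_0$.
Markov's inequality for polynomials states that $\max|Q'|\le(2D^2/|I_0|)\max|Q|$ on $I_0$, and here the factor equals $N_0^2$.
Every point of $I_0$ is within $1/(2N_0^2)$ of some $1/N$ with $N\ge N_0$.
Therefore $\max|Q|\le2|\X|+\frac12\max|Q|$, and $\max|Q'|\le4|\X|N_0^2$.
Using $Q(0)=0$ for $N\ge N_0$, and the trivial bound for $N<N_0$, we obtain
\begin{equation}\label{eq:uniform}
|\E\tr W(\sigma')-nW_1|\le Cd^4\qquad\text{for all }N .
\end{equation}

For smooth $h$, put
\[
\Lambda_N(h)=\E\tr h(H')-n\lan\delta_1,h(H_\infty)\delta_1\ran .
\]
In every unitary representation, $\sum_pa[\mathsf s_p]$ has spectrum in $[0,P\max a]$.
On the $j$th Chebyshev polynomial of this interval, $\Lambda_N$ converges by Step 2, and it is bounded by $Cj^4$ by \eqref{eq:uniform}.
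The $j$th Chebyshev coefficient of $h$ is $O(j^{-6}\|h\|_{C^6})$.
By dominated convergence, $\Lambda_N(h)\to\Lambda(h)$ for all smooth $h$, where $\Lambda$ is a compactly supported distribution.

\emph{Step 4: identification of $\Lambda$ below $\nu_*$.}
Take $t$ so large that $x(t)<0$ and $\sum_{j\ne0}j^4|y_j|<1/P$.
This is possible because $1/\{g(a+t)\}\to1$, with all derivatives, as $t\to\infty$.
Let $M$ be the block matrix with blocks $M_{pq}=Y_p1\{p\ne q\}$.
By \eqref{eq:Y}, $g(H'-x)=I-\sum_p(I+Y_p)^{-1}Y_p$.
A Schur complement then gives an identity of Ihara--Bass type (Bass, 1992):
\[
\det(I-M)=\det\{g(H'-x)\}\prod_p\det(I+Y_p).
\]
Since $\|M\|<1$,
\begin{equation}\label{eq:logdet}
\tr\log(H'-x)=n(P-1)\log g+\sum_p\tr\log(a[\sigma_p']+t)-\sum_{l\ge2}\frac1l\tr M^l .
\end{equation}
Here $\tr M^l$ is the sum of $y_{j_1}\cdots y_{j_l}\tr w(\sigma')$ over the words $w=\mathsf s_{p_1}^{j_1}\cdots\mathsf s_{p_l}^{j_l}$ with nonzero exponents and $p_1\ne p_2\ne\dots\ne p_l\ne p_1$.
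By \eqref{eq:uniform}, $\E\tr w(\sigma')\le Cl^4(j_1\cdots j_l)^4$, so we may take expectations and limits term by term.

If such a word equals $u^i$, then $u$ is a word of the same form with $l/i$ factors.
Put $b_i(t)=\sum_{j\ne0}y_j^i$.
Let $R$ be the operator on $\bigoplus_p\operatorname{ran}\Pi_p'$ with blocks $\Pi_p'\Pi_q'1\{p\ne q\}$.
Then $\|R\|\le P-1$, and the nonzero eigenvalues of $I+R$ are the nonzero $\rho_j'$.
By \eqref{eq:phi}, the expectation of the last term of \eqref{eq:logdet}, including its sign, converges to
\[
-\sum_{i\ge1}\sum_{l\ge2}\frac{b_i^l\tr R^l}{il}=\sum_{i\ge1}\frac1i\log\det(I-b_iR).
\]
Expand the middle term of \eqref{eq:logdet} in the Fourier series of $\log(a+t)$.
Its expectation is a fixed multiple of $n$ plus a quantity that converges to some $\mathcal A(t)$.
The function $\mathcal A$ is analytic for $\operatorname{Re}t>0$, because the Fourier coefficients decrease exponentially and $\phi(\mathsf s_p^j)\le Cj^4$.
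Since $\Lambda_N$ converges, the terms proportional to $n$ must cancel.
We conclude that, for large $t$,
\begin{equation}\label{eq:Lambda}
\Lambda\bigl(\log(\,\cdot-x(t))\bigr)=\mathcal A(t)+\log\det\Bigl(I-\frac R{\rho(t)-1}\Bigr)+\sum_{i\ge2}\frac1i\log\det\bigl(I-b_i(t)R\bigr),
\end{equation}
where we used \eqref{eq:y} for $b_1$.

Near each real $t>t_*$, the sequence $(y_j)_{j\ne0}$ is an analytic $\ell^2$-valued function of $t$ with $(P-1)\sum_{j\ne0}|y_j|^2<1$.
For $i\ge2$, we have $|b_i|\le(\sum_{j\ne0}|y_j|^2)^{i/2}$.
The last series in \eqref{eq:Lambda} therefore converges geometrically and is analytic along $(t_*,\infty)$.
On this interval, the first determinant vanishes exactly when $\rho(t)=\rho_j'$ for some $j$, to the order given by the multiplicity.
Moreover, $x$ is an analytic diffeomorphism from $(t_*,\infty)$ onto $(-\infty,\nu_*)$.

Let $\mathcal S(z)=\Lambda((z-\cdot)^{-1})$, which is analytic off the support of $\Lambda$.
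Differentiating \eqref{eq:Lambda} with respect to $z=x(t)$ shows that
\[
\mathcal S(z)-\sum_{j:\,\rho_j'>\rho_*}\frac1{z-\psi(\rho_j')}
\]
continues analytically from large negative $z$ along all of $(-\infty,\nu_*)$.
By the identity theorem, the continuation agrees with this function just above and just below the real axis.
The Stieltjes inversion formula
\[
\Lambda(h)=\lim_{\epsilon\downarrow0}\frac1{2\pi\mathrm i}\int h(z)\{\mathcal S(z-\mathrm i\epsilon)-\mathcal S(z+\mathrm i\epsilon)\}\,dz
\]
and Step 1 now give, for smooth $h$ with compact support in $(-\infty,\nu_*)$,
\begin{equation}\label{eq:count}
\E\tr h(H')\to\sum_{j:\,\rho_j'>\rho_*}h(\psi(\rho_j')).
\end{equation}

\emph{Step 5: conclusion.}
Put $\bar\rho=\max\{\rho_k',\rho_*\}$, and let $l\le k$ be the number of indices $j\ge0$ with $\rho_j'>\bar\rho$.
Take any $x_0<\psi(\bar\rho)$ that exceeds the corresponding values $\psi(\rho_j')$.
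Let $\mathcal N$ be the number of eigenvalues of $H'$ not exceeding $x_0$.
By \eqref{eq:count}, applied to a smooth cutoff, $\limsup\E\mathcal N\le l$.
By \eqref{eq:exist}, $\mathbb P(\mathcal N\ge l)\to1$.
Hence $\mathbb P(\mathcal N>l)\to0$, and $\nu_k'>x_0$ with probability tending to one.\qed

\subsection{Proof of Lemma~\ref{lem:small}}

Regard each axis as a circle of length one, and add a vertex $0$ at $U_0=(0,\dots,0)$.
For each $p$, join every vertex of $\{0\}\cup[n]$ to its cyclic successor in coordinate $p$ by a directed edge of color $p$.
For $S\subset[n]$, let $e(S)$ count the edges with both ends in $S\cup\{0\}$.
We first show that, for all $\eta,\eta_0\in(0,1)$, there is $\delta_0>0$ such that, with probability at least $1-\eta-o(1)$,
\begin{equation}\label{eq:sparse}
e(S)\le(1+\eta_0)|S|\qquad\text{whenever }|S|\le\delta_0n .
\end{equation}

\emph{Step 1: nearly empty arcs.}
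Let $K(u)=\exp\{-n\operatorname{dist}(u,\mathbb Z)/(4P)\}$.
On the circle, $\int K^2\le\int K\le8P/n$.
Condition on at most $n/2$ of the observations.
Consider a family of colored arcs whose ends are conditioned observations or $0$, such that arcs of the same color have disjoint interiors.
If their total length is $T$, some color has total length at least $T/P$.
The number $B$ of remaining observations in the arcs of that color is binomial, and $\E2^{-B}\le\exp\{-nT/(4P)\}$.
So the conditional probability that the arcs contain at most $z$ of the remaining observations is at most
\begin{equation}\label{eq:arcs}
2^z\prod_{\text{arcs }(i,j,p)}K(U_{ip}-U_{jp}).
\end{equation}

\emph{Step 2: points of high density.}
Fix an integer $L$ with $(1-1/L)(1+\eta_0)\ge1+\eta_0/2$.
For a constant $\Gamma\ge1$, call $i$ \emph{heavy} if $c(U_i)>\Gamma$ or $i=0$.
Let $\epsilon$ be the largest $L_2$ norm of a bivariate marginal of $c\,1\{c>\Gamma\}$.
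These marginals are dominated by the $c_{pq}$ and decrease to zero almost everywhere.
By Condition~\ref{cond}, $\epsilon\to0$ as $\Gamma\to\infty$.
For large $\Gamma$, fewer than $n/2$ vertices are heavy with probability tending to one.

A \emph{heavy circuit} consists of distinct heavy vertices $i_1,\dots,i_l$, with $l\ge2$, and colors $p_1\ne p_2\ne\dots\ne p_l\ne p_1$.
Each $i_j$ must be joined to $i_{j+1}$, cyclically, by a path of at most $L$ edges of color $p_j$, and these paths must be edge-disjoint.
There are at most $(2P)^l$ choices of colors and directions.
For $l\le n/2$, apply \eqref{eq:arcs} with $z=Ll$ and integrate over the heavy vertices.

If the circuit avoids $0$, the integral is the trace of an alternating product.
It has $l$ factors of Hilbert--Schmidt norm at most $\epsilon$, and $l$ convolutions with $K$, each of operator norm at most $8P/n$.
Since $l\ge2$, it is at most $(8P\epsilon/n)^l$.
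If the circuit contains $0$, the integral is at most
\[
\|K\|_2^2\,\epsilon^{l-1}(8P/n)^{l-2}\le(8P\epsilon/n)^{l-1}.
\]
Summing over the vertices, the expected number of these circuits is at most
\[
\sum_{l\ge2}(2^{L+1}P)^l\bigl\{(8P\epsilon)^l+(8P\epsilon)^{l-1}\bigr\}.
\]
Fix $\Gamma$ so large that this is at most $\eta$.

\emph{Step 3: proof of \eqref{eq:sparse}.}
Suppose that there is no heavy circuit and that a set $S$ of size $s\le n/2$ has $e(S)>(1+\eta_0)s$.
The edges of each color within $S\cup\{0\}$ form disjoint paths.
Delete every $L$th edge of each path, and keep a set $F$ of exactly $b=\lceil(1+\eta_0/2)s\rceil\le2s$ of the remaining edges.

Form an auxiliary graph on the nodes $(i,p)$, where $i\in S\cup\{0\}$ and $p\in[P]$.
Join $(i,p)$ to $(j,p)$ for each edge $(i,j,p)\in F$.
For each heavy $i$, add a central node joined to $(i,1),\dots,(i,P)$.
A cycle in this graph must pass through central nodes and change color at each of them, so it would give a heavy circuit.
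The auxiliary graph is therefore a forest.

Now fix $S$, $F$ and the set of heavy vertices in $S$, such that the auxiliary graph is a forest.
Apply \eqref{eq:arcs} with $z=0$, and bound the density of each vertex that is not heavy by $\Gamma$.
Root the tree containing vertex $0$ at the central node of $0$, and root every other tree at a node $(i,p)$.
Integrate the coordinates from the leaves inward.
Each edge of $F$ contributes at most $8P/n$.
Each heavy observation contributes at most one, since $c$ integrates to one over any $P-1$ coordinates.
The configuration thus has probability at most $\Gamma^s(8P/n)^b$.
The expected number of such configurations of size $s$ is at most
\[
\binom ns2^s\binom{P(s+1)^2}b\Gamma^s\Bigl(\frac{8P}n\Bigr)^b
\le C^s\Bigl(\frac sn\Bigr)^{b-s}
\le\bigl\{C(s/n)^{\eta_0/2}\bigr\}^s .
\]
Choose $\delta_0\le1/2$ with $C\delta_0^{\eta_0/2}\le1/2$.
The sum over $1\le s\le\delta_0n$ tends to zero by dominated convergence.
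This proves \eqref{eq:sparse}.

\emph{Step 4: from sparsity to roughness.}
Fix a large integer $J$.
Take $\eta_0=1/\{PJ(J+m)\}$ and $\delta=\delta_0/\{P(J+m)\}$, and assume \eqref{eq:sparse}.
For a residue $j_0$ modulo $J$, cut each ranking after every position $j\equiv j_0$ with $m\le j\le n-m$.
This divides each ranking into two end intervals and a number of interior intervals, all of length at most $J+m$.
Let $H_{j_0}$ be obtained from $H$ by deleting the entries of $A_n$ that join different intervals.
Each nonzero entry is deleted for at most $m$ residues.
Hence $\|H-J^{-1}\sum_{j_0}H_{j_0}\|\le C/J$, with $C$ independent of $J$.

Fix $j_0$.
Let a set $S'$ of size $s\le\delta n$ meet $b$ interior intervals, counted over all colors.
Let $S''$ be the union of all intervals that meet $S'$, and let $T\le P(J+m)s$ be the sum of their lengths.
Each point of $S'$ is counted $P$ times in $T$, so $|S''|\le T-(P-1)s$.
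An interior interval of length $l$ contains $l-1$ edges, and an end interval has one further edge to the vertex $0$.
Thus $e(S'')\ge T-b$.
By \eqref{eq:sparse},
\[
(P-1)s-b\le e(S'')-|S''|\le\eta_0|S''|\le s/J .
\]

Let $f$ have support $S$ with $|S|\le\delta n$.
We have shown that every $S'\subset S$ meets at least $(P-1-1/J)|S'|$ interior intervals.
By the max-flow min-cut theorem, each interior interval can distribute total weight at most one among its points so that every point of $S$ receives at least $P-1-1/J$.
On each interior interval, average \eqref{eq:root} with these weights, at $t=t_*$.
On each end interval, use $A_n\ge0$.
Summing over all intervals gives
\[
f^\top H_{j_0}f+Pt_*f^\top f\ge\frac{P-1-1/J}{g(t_*)}\,f^\top f .
\]
Averaging over $j_0$ yields $f^\top Hf\ge(\nu_*-C/J)f^\top f$.
It remains to take $J\ge C/\eta$.\qed

\section{Proofs of propositions}

\subsection{Proof of Proposition~\ref{prop:pop}}

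The argument is the operator form of that of Carroll (1968).
Let $\mathcal J:\bigoplus_p\operatorname{ran}\Pi_p\to L_2(\mu)$ be the summation map.
Then $\mathcal J\mathcal J^*=\G$.
The diagonal blocks of $\mathcal J^*\mathcal J$ are identities, and its off-diagonal blocks are the integral operators with kernels $c_{pq}$.

Each $X_p$ has the covariance of the Brownian bridge.
Its standardized Karhunen--Lo\`eve scores are $\sqrt2\cos(\pi jU_p)$, $j\ge1$, which form an orthonormal basis of the centered functions of $U_p$.
By Parseval's identity, the sum of the squared correlations between the scores of $X_p$ and those of $X_q$ is $\iint(c_{pq}-1)^2$.
Finiteness of these sums is Condition 1 of Yamamoto and Terada (2026).

In the same bases, the restriction of $\mathcal J^*\mathcal J$ to centered functions is $I+\tilde{\mathcal R}$.
On constants, its only nonzero eigenvalue is $P$.
Thus $\mathcal J^*\mathcal J-I$ is compact and self-adjoint.
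By the polar decomposition, $\mathcal J\mathcal J^*$ and $\mathcal J^*\mathcal J$ are unitarily equivalent on the orthogonal complements of their kernels.
This gives the remaining assertions.\qed

\subsection{Proof of Proposition~\ref{prop:sample}}

The bound $P$ and its case of equality follow from the Cauchy--Schwarz inequality.
For centered $f$, the equation $\eta_p=f$ holds if and only if
\[
\int_{j/n}^{(j+1)/n}\beta_p=f_i-f_{i'}\qquad\text{whenever }r_{ip}=j,\ r_{i'p}=j+1 .
\]
These constraints concern disjoint intervals and can always be met.
The solution of least norm is constant on each interval and zero on $[0,1/n)$, which gives \eqref{eq:first}.\qed

\subsection{Proof of Proposition~\ref{prop:calc}}

Let $g_j$ be the average of $(a+t)^{-j}$, so that $g=g_1$ and $v=g_2/g_1^2-1$.
The function $tg(t)$ is the average of $t/(a+t)$.
Since $a$ has finitely many zeros, it increases from $0$ to $1$ with positive derivative.
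This proves the assertion about $\rho$.

By the Cauchy--Schwarz inequality, $v'=2(g_2^2-g_1g_3)/g_1^3<0$, and clearly $v\to0$ as $t\to\infty$.
Since $a(\omega)\le C\omega^2$, we have $g(t)\to\infty$ as $t\downarrow0$.
The probability density $1/\{g(a+t)\}$ then concentrates near the zeros of $a$, so its mean square $1+v$ tends to infinity.

Differentiation gives $x'=(P-1)v-1$.
Since $x(0+)=0$ and $x'>0$ on $(0,t_*)$, we have $\nu_*>0$.
The identity $gx=P/\rho-1$ then gives $\rho_*<P$ and $\psi(P)=0$.\qed

\end{document}
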